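# Quantitative Stability of Variational Systems: The Best Conditioning a Random Lipschitz Term Can Supply in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T\subset\mathbf R^n$ be a compact set containing a segment, and let $\varphi$ be a continuous nondecreasing growth function. We show that a random Lipschitz term, chosen in advance, can almost surely give any prescribed proper lower semicontinuous function on $T$ growth of order $\varphi$ at its minimizer if and only if $\int_0(\varphi(r)/r)^{2/3}\,dr/r<\infty$. Once such a term is added, the stability theorem of Attouch and Wets holds on $T$ without a conditioning hypothesis. The resulting modulus in the epi-distance $\eta$ can be $\eta\log^\alpha(1/\eta)$ for every $\alpha>3/2$, but not for $\alpha=3/2$.

## 1. INTRODUCTION

How far can the solution of a minimization problem move when the problem is replaced by a nearby one? Attouch and Wets [2] gave an answer that does not depend on how the problem is parametrized. Suppose that

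$$f(x)\ge f(x_f)+\psi(\|x-x_f\|)\quad\text{for } x \text{ near } x_f. \tag{1.1}$$

Their Theorem 4.1 bounds the distance from $x_f$ to a nearby minimizer $x_g$ of any function $g$ in terms of $\psi$ and of the epi-distance $\eta$ between $f$ and $g$. For quadratic $\psi$ the bound has order $\eta^{1/2}$, and they show that this exponent is exact. We ask here how much of the conditioning hypothesis (1.1) must be assumed, and how much can be produced by a small change of the objective.

For a fixed $f$ the situation is well understood. The solution estimates of Rockafellar and Wets [11, Section 7.J] and Royset [12], [13] lead to the bound $\eta+\psi^{-1}(2\eta)$. Domínguez Corella and Lê [6] show that growth is also necessary for Hölder estimates.

To do without (1.1) one must therefore alter the problem. The variational principles of Ekeland [7], Stegall [14], and Deville, Godefroy and Zizler [5] add a term that depends on $f$, which is of little help when only $g$ is available. A term $\xi$ chosen beforehand has to be random, since $f$ could be $-\xi$. Random linear terms give quadratic growth, by Alexandrov's theorem.

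The closest quantitative result we know is that of Ota [10], which sharpens Block, Bun, Desai, Shetty and Wu [3]. When a continuous Gaussian field is added to a continuous function on a compact set, the $\delta$-minimizers have diameter $O(\delta^{1/2})$ in quadratic mean, measured in the canonical metric of the field. For fields with Lipschitz paths, this bound again gives at best the exponent $1/2$.

We allow all random Lipschitz terms. This is the class suited to the epi-distance: testing on indicators of points shows that $f\mapsto f+\xi$ is Lipschitz for the untruncated epi-distance only if $\xi$ is Lipschitz. Rougher fields such as Brownian motion, which do well against uniform perturbations [10, Example 1.3], lack this property.

Our main result, Theorem 4.1, holds in any normed space. It requires (1.1) only modulo $n$ variables that range over a compact set, and a random term of arbitrarily small Lipschitz constant takes care of those variables. The case $n=0$ is the theorem of Attouch and Wets. At the other extreme, let $f$ be any proper lower semicontinuous function with domain in a compact set $T\subset\mathbf R^n$, and let $\alpha>3/2$. Then, almost surely and for all $g$ at once, the minimizers of $f+\xi$ and $g+\xi$ satisfy

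$$|x_f-x_g|=O\big(\eta\log^\alpha(1/\eta)\big)\qquad(\eta\to0). \tag{1.2}$$

The law of $\xi$ does not depend on $f$, although the exceptional null set does. Section 5 shows that, when $T$ contains a segment, ***no random Lipschitz term achieves (1.2) with $\alpha=3/2$***, and it identifies all attainable moduli by an integral test. These statements concern the modified problems, whose solutions are approximate solutions of the original ones.

The construction starts from a lacunary series whose slopes are square summable but not summable. Such a series is not Lipschitz, but by Zygmund's theory [15] it is differentiable almost everywhere. The key point here is that it is also pointwise Lipschitz *at the minimizer that it selects itself*, whatever $f$ may be. The proof borrows the isolation argument of Mulmuley, Vazirani and Vazirani [9], a gradient interpolation inequality of the kind used for convex functions in [4], and McLeish's decomposition into martingales [8].

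## 2. CONDITIONING FOR RANDOMLY PERTURBED PROBLEMS

Let $T\subset\mathbf R^n$ be nonempty and compact, and let $|\cdot|$ be the euclidean norm. Write $\mathcal L(T)$ for the proper lower semicontinuous functions $\mathbf R^n\to\mathbf R\cup\{+\infty\}$ with domain in $T$. A *$\delta$-minimizer* of $F$ is a point where $F\le\inf F+\delta$.

**DEFINITION 2.1** *A* gauge *is a bounded, continuous, nondecreasing function $\varphi:\mathbf R_+\to\mathbf R_+$ that vanishes exactly at $0$. We set*

$$I(\varphi)=\int_0^\infty\Big(\frac{\varphi(r)}r\Big)^{2/3}\frac{dr}r .$$

*For $F\in\mathcal L(T)$, let $\kappa_\varphi(F)\in[0,\infty]$ be the infimum of the $K>0$ for which some $x_*\in T$ satisfies*

$$F(x)\ge F(x_*)+\varphi(|x-x_*|)/K\qquad\forall x\in T.$$

Only the behavior of $\varphi$ near $0$ affects the finiteness of $I(\varphi)$. If $\kappa_\varphi(F)<\infty$, then $x_*$ is the only minimizer of $F$, and every $\delta$-minimizer $x$ satisfies $\varphi(|x-x_*|)\le\kappa_\varphi(F)\delta$.

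If $h\in\mathcal L(T)$ and $\xi_j\to\xi$ in $C(T)$, then cluster points of $\delta$-minimizers of $h+\xi_j$ are $\delta$-minimizers of $h+\xi$. Hence $\{\xi:\kappa_\varphi(h+\xi)\le K\}$ is closed. So are the events defined below by the existence of two separated $\delta$-minimizers. In particular, all these events are measurable.

We begin with an isolation estimate.

**PROPOSITION 2.2** *Let $h\in\mathcal L(T)$, let $p:T\to[-1,1]$ be continuous, and let $\delta>0$. The set of $a\in\mathbf R$ for which $h+ap$ has $\delta$-minimizers $x,y$ with $p(x)-p(y)\ge1/2$ has Lebesgue measure at most $64\delta$.*

PROOF The function $m(a)=\min(h+ap)$ is concave and 1-Lipschitz. Put $b=8\delta$. The function $D(a)=2m(a)-m(a+b)-m(a-b)$ is nonnegative, and

$$\int_{\mathbf R}D=b^2\big(m'(-\infty)-m'(+\infty)\big)\le128\delta^2 .$$

For $a$ in the set considered, $m(a+b)\le m(a)+\delta+bp(y)$ and $m(a-b)\le m(a)+\delta-bp(x)$. Thus $D(a)\ge b/2-2\delta=2\delta$, and Markov's inequality applies. □

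The next result serves both in the construction and in the proof of optimality. Let $h\in\mathcal L(T)$ and let $p:T\to\mathbf R$ be continuous. For $k\ge0$ let $\lambda_k>0$ and $t_k\ge0$, and suppose that the numbers $c_k=t_k/\lambda_k$ are summable. Give $\Theta=(\mathbf R/2\pi\mathbf Z)^{\mathbf N}$ its uniform product probability, and put

$$W_\theta(u)=\sum_kc_k\cos(\lambda_ku+\theta_k),\qquad F_\theta=h+W_\theta\circ p,\qquad v(\theta)=\min F_\theta. \tag{2.1}$$

For a set $J$ of indices, $\mathbb E_J$ denotes the average over $(\theta_i)_{i\in J}$.

**PROPOSITION 2.3** *The derivatives $Z_k=\lambda_k\,\partial v/\partial\theta_k$ exist almost everywhere, and where they do,*

$$Z_k=-t_k\sin(\lambda_kp(x)+\theta_k)\quad\text{for every minimizer } x \text{ of } F_\theta. \tag{2.2}$$

*Moreover $\mathbb E_{\{k\}}Z_k=0$, and for $j\notin J$,*

$$\|Z_j-\mathbb E_JZ_j\|_{L^2}^2\le8t_j\sum_{i\in J}t_i\frac{\lambda_j}{\lambda_i}. \tag{2.3}$$

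PROOF In the variable $\theta_k$, the function $v$ is periodic and $c_k$-Lipschitz. So $Z_k$ exists almost everywhere and has mean zero in that variable. If $x$ minimizes $F_\theta$, then $\theta'\mapsto F_{\theta'}(x)$ majorizes $v$ and touches it at $\theta$. This gives (2.2).

Let $w=v-\mathbb E_Jv$, so that $|w|\le2\sum_{i\in J}c_i$. Fix all variables except $\theta_j$. The function $v-c_j\theta_j^2/2$ is a minimum of concave functions, so $v''\le c_j$ in the sense of measures. Since $v''$ has mass zero on a period, its total variation there is at most $4\pi c_j$. The same is true of $(\mathbb E_Jv)''$. Integration by parts gives

$$\frac1{2\pi}\int(w')^2=-\frac1{2\pi}\int w\,dw'\le4c_j\sup|w|\le8c_j\sum_{i\in J}c_i .$$

Multiply by $\lambda_j^2$ and average over the other variables. □

**PROPOSITION 2.4** *In* (2.1) *let $\lambda_k=2^k$ and $\|t\|^2:=\sum t_k^2<\infty$. There is a random variable $M$ with $\|M\|_{L^2}\le33\|t\|$ such that, almost surely, every minimizer $x$ of $F_\theta$ satisfies*

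$$|W_\theta(p(x)+u)-W_\theta(p(x))|\le M|u|\qquad\forall u\in\mathbf R.$$

PROOF Let $\mathcal F_k$ be generated by $\theta_0,\dots,\theta_k$, with $\mathcal F_{-1}$ trivial. For $j,m\ge0$ put

$$D_{j,m}=\mathbb E[Z_j\mid\mathcal F_{j+m}]-\mathbb E[Z_j\mid\mathcal F_{j+m-1}].$$

Since $\mathbb E[Z_j\mid\mathcal F_{j-1}]=0$, martingale convergence gives $Z_j=\sum_mD_{j,m}$ almost surely. We have $\|D_{j,0}\|_{L^2}\le t_j$. For $m\ge1$, (2.3) with $J=\{i\ge j+m\}$ gives

$$\|D_{j,m}\|_{L^2}^2\le\|Z_j-\mathbb E[Z_j\mid\mathcal F_{j+m-1}]\|_{L^2}^2\le8t_j\sum_{i\ge m}2^{-i}t_{j+i}.$$

By the Cauchy–Schwarz inequality, $\sum_j\|D_{j,m}\|_{L^2}^2\le16\cdot2^{-m}\|t\|^2$ for every $m\ge0$.

For fixed $m$, the sequence $(D_{j,m})_j$ consists of martingale differences. Applying Doob's inequality for each $m$, we find that $S=\sup_N|\sum_{j\le N}Z_j|$ satisfies

$$\|S\|_{L^2}\le\sum_{m\ge0}8\cdot2^{-m/2}\|t\|\le28\|t\| .$$

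Now fix $u\ne0$ and split the increment of $W_\theta$ into two parts. By (2.2) and Taylor's formula, the terms with $2^k|u|\le1$ contribute at most

$$S|u|+\tfrac12\sum_{2^k|u|\le1}t_k2^ku^2\le(S+\|t\|)|u|$$

in absolute value. The other terms contribute at most $2\sum_{2^k|u|>1}t_k2^{-k}\le4\|t\||u|$. Take $M=S+5\|t\|$. □

**PROPOSITION 2.5** *Let $n\ge1$, $\sigma>0$, and let $\varphi$ be a gauge with $I(\varphi)<\infty$. There is a random $\sigma$-Lipschitz function $\xi$ on $\mathbf R^n$, whose law depends only on $(T,\varphi,\sigma)$, such that for all $h\in\mathcal L(T)$ and $K>0$,*

$$\mathbb P\big(\kappa_\varphi(h+\xi)>K\big)\le\frac{C\,n\,I(\varphi)^{3/4}}{\sqrt{\sigma K}}, \tag{2.4}$$

*where $C$ is an absolute constant.*

PROOF We first construct a random $\sigma$-Lipschitz function $\xi^0$ such that, for an absolute constant $C_0$,

$$\mathbb P\big(\kappa_\varphi(h+\xi^0)>1\big)\le C_0\,n^{4/3}\sigma^{-2/3}I(\varphi)\qquad\forall h\in\mathcal L(T). \tag{2.5}$$

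Replacing $T,h,\varphi$ by $T/\Delta$, $h(\Delta\,\cdot)/\Delta$, $\varphi(\Delta\,\cdot)/\Delta$ changes neither $I(\varphi)$ nor Lipschitz constants. We may thus assume that $\operatorname{diam}T\le1$.

For $k\ge0$ put

$$r_k=\sqrt n\,2^{1-k},\qquad\varphi_k=2^k\varphi(r_k),\qquad s_k=\sigma^{2/3}\varphi_k^{1/3}.$$

On $[r_k,2r_k]$ we have $\varphi(r)/r\ge\varphi_k/(4\sqrt n)$. Therefore

$$\Sigma:=\sum_k(\varphi_k/\sigma)^{2/3}\le4n^{1/3}\sigma^{-2/3}I(\varphi). \tag{2.6}$$

The choice of $s_k$ makes both $\sum\varphi_k/s_k$ and $\sum s_k^2/\sigma^2$ equal to $\Sigma$.

Let the pairs $(a_{ik},b_{ik})$ be independent and uniform on the unit disc. Define

$$\zeta(x)=\sum_{i=1}^n\sum_{k\ge0}s_k2^{-k}\big(a_{ik}\cos2^kx_i+b_{ik}\sin2^kx_i\big),\qquad\xi^0(x)=\sup_{y\in\mathbf R^n}\{\zeta(y)-\sigma|x-y|\}.$$

The function $\zeta$ is bounded and continuous. Its upper Pasch–Hausdorff envelope $\xi^0$ is $\sigma$-Lipschitz, and $\xi^0\ge\zeta$.

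*Step 1: $h+\zeta$ is well conditioned.* Let $x_*$ minimize $h+\zeta$, and suppose that some $x$ satisfies

$$(h+\zeta)(x)<(h+\zeta)(x_*)+\varphi(|x-x_*|).$$

Choose $i$ maximizing $|x_i-x_{*i}|$, and then $k\ge0$ with $1\le2^k|x_i-x_{*i}|<2$. Since $|x-x_*|\le r_k$, both points are $\varphi(r_k)$-minimizers. Their images under $y\mapsto(\cos2^ky_i,\sin2^ky_i)$ are at least $2\sin\frac12$ apart, so one of the two components differs by at least $1/2$.

Suppose it is the cosine, and fix all coefficients except $a_{ik}$. By Proposition 2.2, $a_{ik}$ lies in a set of measure at most $64\varphi_k/s_k$. Integrating over $b_{ik}\in[-1,1]$, we see that this event has probability at most $128\varphi_k/(\pi s_k)$. The sine is treated in the same way. Summing over $i$ and $k$ gives

$$\mathbb P\big(\kappa_\varphi(h+\zeta)>1\big)\le82\,n\Sigma .$$

*Step 2: the envelope keeps the conditioning.* Fix $i$. Condition on the moduli of the pairs $(a_{ik},b_{ik})_k$ and on all pairs belonging to the other coordinates. The remaining phases are independent and uniform. We are then in the setting of Proposition 2.4, with $p(x)=x_i$, with $t_k\le s_k$, and with the other series absorbed into $h$.

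We obtain random variables $M_i$ with $\mathbb EM_i^2\le33^2\sigma^2\Sigma$ such that, almost surely,

$$\zeta(y)-\zeta(x_*)\le\sum_iM_i|y_i-x_{*i}|\le\Big(\sum_iM_i^2\Big)^{1/2}|y-x_*|\qquad\forall y\in\mathbf R^n.$$

Outside an event of probability at most $33^2n\Sigma$, we have $\sum M_i^2\le\sigma^2$, and hence $\xi^0(x_*)=\zeta(x_*)$. Then $h+\xi^0$ majorizes $h+\zeta$ and agrees with it at $x_*$, so $\kappa_\varphi(h+\xi^0)\le\kappa_\varphi(h+\zeta)$. Together with Step 1 and (2.6), this proves (2.5).

*Step 3: one term for all $K$.* Put $K_0=C_0^{3/2}n^2I(\varphi)^{3/2}/\sigma$. For $m\ge1$ let $\xi^m$ be given by (2.5) for the Lipschitz constant $2^{-m}\sigma$ and the gauge $\varphi/(16^mK_0)$. The right side of (2.5) then equals $4^{-m}$.

Take the $\xi^m$ independent, subtract constants so that $\xi^m(0)=0$, and let $\xi=\sum_{m\ge1}\xi^m$. This function is $\sigma$-Lipschitz. Conditioning on all summands but the $m$-th, and absorbing them into $h$, gives

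$$\mathbb P\big(\kappa_\varphi(h+\xi)>16^mK_0\big)\le4^{-m}.$$

Hence $\mathbb P(\kappa_\varphi(h+\xi)>K)\le4\sqrt{K_0/K}$ for all $K>0$. □

## 3. THE EPI-DISTANCE

We use the distance of [1]. Let $X$ be a normed space, let $B(x,r)$ denote its closed balls, and give $X\times\mathbf R$ the norm $\max\{\|x\|,|a|\}$. Functions on $X$ take values in $\mathbf R\cup\{+\infty\}$.

**DEFINITION 3.1** *For $0<\rho\le\infty$, $\operatorname{haus}_\rho(f,g)$ is the least $\eta\in[0,\infty]$ such that every point of norm at most $\rho$ in either of $\operatorname{epi}f$, $\operatorname{epi}g$ has distance at most $\eta$ from the other.*

As in [2], a *translation* is a map $\tau f=f(\cdot+\hat x)-\hat a$. Given $x_f\in U\subset X$ and $x_g\in V\subset X$, we put $\eta=\operatorname{haus}_\rho(\tau f,\tau g)$ and consider two localization conditions:

$$(x_f,f(x_f))\text{ and }(x_g,g(x_g))\text{ are points of }X\times\mathbf R\text{ within }\rho\text{ of }(\hat x,\hat a); \tag{3.1}$$

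$$B(x_g,\eta_1)\subset U\text{ and }B(x_f,\eta_1)\subset V\text{ for some real }\eta_1>\eta. \tag{3.2}$$

For $U=V=X$, the second condition only says that $\eta$ is finite. The following is the standard comparison of [2] and [13, Proposition 2.2], with a Lipschitz term added.

**PROPOSITION 3.2** *Let $\ell:X\to\mathbf R$ be $\sigma$-Lipschitz. Let $x_f$ minimize $F=f+\ell$ on $U$, let $x_g$ minimize $G=g+\ell$ on $V$, and assume* (3.1) *and* (3.2)*. Then $|F(x_f)-G(x_g)|\le(1+\sigma)\eta$. Moreover, for each $\eta'\in(\eta,\eta_1]$ there is $y\in U$ with*

$$\|y-x_g\|\le\eta',\qquad F(y)\le F(x_f)+2(1+\sigma)\eta'. \tag{3.3}$$

PROOF By (3.1) there are points $y\in B(x_g,\eta')$ and $z\in B(x_f,\eta')$ with $f(y)\le g(x_g)+\eta'$ and $g(z)\le f(x_f)+\eta'$. By (3.2), $y\in U$ and $z\in V$. Hence

$$F(x_f)\le F(y)\le G(x_g)+(1+\sigma)\eta',\qquad G(x_g)\le G(z)\le F(x_f)+(1+\sigma)\eta'.$$

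Both assertions follow. □

## 4. STABILITY RESULTS

Following [2], call $\psi:\mathbf R_+\to[0,\infty]$ with $\psi(0)=0$ *admissible* if $\psi(r_j)\to0$ forces $r_j\to0$. Gauges are admissible. We use the right-continuous inverse

$$\psi^{-1}(\delta)=\inf_{\delta'>\delta}\,\sup\{r\ge0:\psi(r)\le\delta'\}.$$

Let $\Pi:X\to\mathbf R^n$ be 1-Lipschitz. We say that $f$ is *$\psi$-conditioned on $U$ modulo $(\Pi,T)$, with constant $L$,* if:

- $\emptyset\ne\Pi(U\cap\operatorname{dom}f)\subset T$;
- there is an $L$-Lipschitz map $\chi:T\to U$ such that $\Pi\circ\chi=\mathrm{id}$, $f\circ\chi$ is lower semicontinuous, and

$$f(x)\ge f(\chi(\Pi x))+\psi(\|x-\chi(\Pi x)\|)\qquad\forall x\in U\cap\operatorname{dom}f. \tag{4.1}$$

Growth is thus required only along the fibers of $\Pi$. For $n=0$ this is (1.1) on $U$. For $\Pi=\mathrm{id}$, every $f\in\mathcal L(T)$ qualifies.

**STABILITY THEOREM 4.1** *Let $T\subset\mathbf R^n$ be nonempty and compact, let $\sigma>0$, and let $\varphi$ be a gauge with $I(\varphi)<\infty$. Let $\xi$ be the random $\sigma$-Lipschitz function of Proposition* 2.5. *(If $n=0$, take $\xi=0$ and $\sigma=0$.)*

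*Let $X$ be a normed space, $\Pi:X\to\mathbf R^n$ a 1-Lipschitz map, and $\psi$ admissible. Suppose that $f$ is $\psi$-conditioned on $U$ modulo $(\Pi,T)$, with constant $L$. Then there is a random variable $\kappa\ge0$ with*

$$\mathbb P(\kappa>K)\le\frac{C\,n\,I(\varphi)^{3/4}}{\sqrt{\sigma K}}\quad\forall K>0\qquad(\kappa=0\text{ if }n=0), \tag{4.2}$$

*such that the following holds on the almost sure event $\{\kappa<\infty\}$.*

a) *The function $F=f+\xi\circ\Pi$ has exactly one minimizer $x_f$ on $U$, and*

$$f(x_f)\le f(x)+\sigma\min\{\|x-x_f\|,\operatorname{diam}T\}\qquad\forall x\in U. \tag{4.3}$$

b) *Let $g$ be any function, let $x_g$ minimize $G=g+\xi\circ\Pi$ on a set $V$, and let $\tau,\rho$ satisfy* (3.1) *and* (3.2)*. With $\eta=\operatorname{haus}_\rho(\tau f,\tau g)$ and $\delta=2(1+\sigma)\eta$,*

$$|F(x_f)-G(x_g)|\le(1+\sigma)\eta, \tag{4.4}$$

$$\|x_f-x_g\|\le\eta+\psi^{-1}(\delta)+L\min\{\varphi^{-1}(\kappa\delta),\operatorname{diam}T\}. \tag{4.5}$$

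PROOF By (4.1), $f\circ\chi$ is proper, so it belongs to $\mathcal L(T)$. Put $H=f\circ\chi+\xi$ and $\kappa=\kappa_\varphi(H)$. Then (4.2) is (2.4).

Assume $\kappa<\infty$. Let $u_*$ be the minimizer of $H$ and put $x_f=\chi(u_*)$. For $y\in U\cap\operatorname{dom}f$, (4.1) gives

$$F(y)-F(x_f)\ge\big[H(\Pi y)-H(u_*)\big]+\psi(\|y-\chi(\Pi y)\|). \tag{4.6}$$

Both terms on the right are nonnegative, and they vanish together only for $y=x_f$. So $x_f$ is the unique minimizer. Inequality (4.3) follows from $f(x_f)\le f(y)+\sigma|\Pi y-\Pi x_f|$.

Apply Proposition 3.2 with $\ell=\xi\circ\Pi$. It gives (4.4) and a point $y$ satisfying (3.3). Put $\delta'=2(1+\sigma)\eta'$. Each term on the right of (4.6) is at most $\delta'$, so

$$\psi(\|y-\chi(\Pi y)\|)\le\delta',\qquad\varphi(|\Pi y-u_*|)\le\kappa\delta'.$$

Finally,

$$\|x_g-x_f\|\le\eta'+\|y-\chi(\Pi y)\|+L|\Pi y-u_*| ,$$

and $\Pi y,u_*\in T$. Letting $\eta'\downarrow\eta$ gives (4.5). □

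**REMARK 4.2**

a) Take $n=0$, $U=B(x_f,\rho)$ and $V=B(x_g,\rho)$. The hypotheses of [2, Theorem 4.1] then imply (3.1), and (3.2) with $\eta_1=2\rho/3$. Inequality (4.4) becomes their estimate of the values, and (4.5) becomes the known bound $\eta+\psi^{-1}(2\eta)$. Taking $r=\|y-x_f\|$ in (3.3) also gives

$$\inf_{r\ge0}\big\{\psi(r)+\big|\,\|x_f-x_g\|-r\big|\big\}\le3\eta,$$

which implies their (4.7). The new content of Theorem 4.1 is the case $n\ge1$.

b) For an infinite-dimensional instance, let $\Pi$ be an orthogonal projection of rank $n$ in a Hilbert space. Suppose $f$ has a $\Lambda$-Lipschitz gradient and $f-\frac\gamma2\|\cdot\|^2$ is convex on each fiber, where $\gamma>0$. The minimizers on the fibers define a $(1+\Lambda/\gamma)$-Lipschitz map $\chi$. Then (4.1) holds on $\Pi^{-1}(T)$ with $\psi(r)=\gamma r^2/2$, although $f$ may be nonconvex and have a continuum of minimizers.

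c) The function $g$ may depend on $\xi$. Only $f$ has to be fixed before $\xi$ is drawn.

For $\alpha\ge1$ let $\mu_\alpha(\eta)=\eta\log^\alpha(e^\alpha+1/\eta)$, with $\mu_\alpha(0)=0$. This is an increasing bijection of $\mathbf R_+$. It satisfies $\eta\le\mu_\alpha(\eta)$, and $\mu_\alpha(c\eta)\le c\mu_\alpha(\eta)$ for $c\ge1$.

**COROLLARY 4.3** *Let $T\subset\mathbf R^n$ be compact with diameter $\Delta>0$, let $\alpha>3/2$, and let $0<\sigma\le1$. There is a random $\sigma$-Lipschitz function $\xi$ with the following property. For each $f\in\mathcal L(T)$ there is a random variable $K_f$ such that, almost surely, $f+\xi$ has a unique minimizer $x_f$ and*

$$|x_f-x_g|\le K_f\,\mu_\alpha\big(\operatorname{haus}_\rho(\tau f,\tau g)\big)$$

*for all $g$, all global minimizers $x_g$ of $g+\xi$, and all $\tau,\rho$ satisfying* (3.1)*. Moreover $\mathbb P(K_f>K)\le C(\alpha,\Delta)\,n/\sqrt{\sigma K}$.*

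PROOF The gauge $\varphi(r)=\mu_\alpha^{-1}(\min\{r,\Delta\})$ is asymptotic to $r/\log^\alpha(1/r)$ at $0$. Hence $I(\varphi)<\infty$ exactly when $\alpha>3/2$.

Apply Theorem 4.1 with $U=V=\mathbf R^n$, with $\Pi$ and $\chi$ the identity, and with $\psi=\infty$ away from $0$. Then (4.5) gives $|x_f-x_g|\le\eta+\mu_\alpha(4\kappa\eta)$. Take $K_f=2+4\kappa$. □

## 5. EXAMPLES

We now show that the condition $I(\varphi)<\infty$ cannot be weakened by any other choice of the Lipschitz term.

**EXAMPLE 5.1** Let $f\in\mathcal L(T)$, let $\xi$ be continuous, and put $F=f+\xi$. For $x\in\operatorname{dom}f$ define $g=\max\{F,F(x)\}-\xi$. Then $g\in\mathcal L(T)$, the point $x$ minimizes $g+\xi$, and $f\le g\le f+F(x)-\min F$. Hence

$$\operatorname{haus}_\infty(f,g)\le F(x)-\min F. \tag{5.1}$$

So a stability estimate valid for all $g$ implies the corresponding growth of $F$.

For instance, let $f=|\cdot|^2$ on the unit ball and let $\xi$ be linear of norm at most $1$. Then $F$ grows exactly quadratically. Small linear terms therefore cannot improve on the exponent $1/2$.

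**EXAMPLE 5.2** Let $\varphi$ be a gauge with $I(\varphi)=\infty$. By monotonicity of $\varphi$,

$$\sum_{m\ge0}\min\{1,2^m\varphi(2^{-m})\}^{2/3}=\infty .$$

This series has a divergent subseries whose gaps tend to infinity. Indeed, for $d=1,2,\dots$ choose a finite block of indices in one residue class modulo $d$, with sum at least $1$, starting at least $d$ places after the previous block.

We thus obtain increasing powers of two $\lambda_k$, with $\lambda_{k+1}/\lambda_k\to\infty$, such that

$$e_k:=\min\{1/\lambda_k,\varphi(1/\lambda_k)\}\quad\text{satisfies}\quad\sum_k(\lambda_ke_k)^{2/3}=\infty .$$

Define $t_k\in[0,1]$ by $t_k^3=\lambda_k(e_k-e_{k+1})$. Then

$$\sum_{j\ge k}t_j^3/\lambda_j=e_k\le\varphi(1/\lambda_k),\qquad\sum_kt_k^2=\infty. \tag{5.2}$$

The divergence holds because the first identity gives $(\lambda_ke_k)^{2/3}\le\sum_{j\ge k}2^{-2(j-k)/3}t_j^2$.

For $\theta\in\Theta$ define $f_\theta\in\mathcal L([-1,1])$ by

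$$f_\theta(x)=\frac1{1-x^2}+\sum_k\frac{t_k}{\lambda_k}\cos(\lambda_kx+\theta_k)\quad\text{for }|x|<1,$$

and $f_\theta=+\infty$ elsewhere.

**PROPOSITION 5.3** *In Example* 5.2*, for every Lipschitz function $\xi$ on $[-1,1]$, we have $\kappa_\varphi(f_\theta+\xi)=\infty$ for almost every $\theta$.*

PROOF We use the notation of (2.1) with $h(x)=\xi(x)+1/(1-x^2)$ on $(-1,1)$ and $p(x)=x$, so that $F_\theta=f_\theta+\xi$. Put $A_N=\sum_{k\le N}t_k^2$, which tends to infinity.

*Step 1: the slopes at the minimizer are small on average.* The functions $W_\theta$ are uniformly bounded. All minimizers of all $F_\theta$ therefore lie in one compact subset of $(-1,1)$. On a neighborhood of that set, $h$ has some Lipschitz constant $\Lambda$.

Write $\lambda=(\lambda_k)$. Since $W_{\theta+z\lambda}(x-z)=W_\theta(x)$, there is $z_0>0$ such that

$$|v(\theta+z\lambda)-v(\theta)|\le\Lambda|z|\qquad\forall\theta\in\Theta,\ |z|\le z_0 .$$

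Let $J=\{i>N\}$. The same inequality holds for $\mathbb E_Jv$, which is a Lipschitz function of $\theta_0,\dots,\theta_N$ and hence differentiable almost everywhere. It follows that $|\sum_{k\le N}\mathbb E_JZ_k|\le\Lambda$ almost everywhere. By (2.3), $\|Z_k-\mathbb E_JZ_k\|_{L^2}^2\le8\cdot2^{k-N}$ for $k\le N$. Thus

$$\Big\|\sum_{k\le N}Z_k\Big\|_{L^2}\le\Lambda+10. \tag{5.3}$$

For $j<k$, the identity $\mathbb E_{\{k\}}Z_k=0$ and (2.3) give

$$|\mathbb EZ_jZ_k|=\big|\mathbb E\big[(Z_j-\mathbb E_{\{k\}}Z_j)Z_k\big]\big|\le t_k\sqrt{8t_jt_k\lambda_j/\lambda_k}\le3(t_j^2+t_k^2)\sqrt{\lambda_j/\lambda_k}.$$

Put $\gamma_k=\sum_{j\ne k}\min\{\lambda_j/\lambda_k,\lambda_k/\lambda_j\}^{1/2}$. These numbers tend to $0$, because $\lambda_{k+1}/\lambda_k\to\infty$. Expanding the square in (5.3) yields

$$\sum_{k\le N}\mathbb EZ_k^2\le(\Lambda+10)^2+6\sum_{k\le N}\gamma_kt_k^2=o(A_N). \tag{5.4}$$

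*Step 2: small slopes force ties.* Call $\theta$ a *$k$-tie* if $F_\theta$ has two minimizers at distance at least $2/\lambda_k$. A *$k$-circle* is a subset of $\Theta$ obtained by fixing all coordinates except $\theta_k$. Let $q_k$ be the probability that the $k$-circle through a random point contains no $k$-tie.

Consider such a circle, and regard $\theta_k$ as a real variable. We claim that for some value of $\theta_k$, some minimizer $x$ satisfies $|\sin(\lambda_kx+\theta_k)|>1/2$.

Suppose not. Then $\lambda_kx+\theta_k$ always lies in one of the intervals $m\pi+[-\pi/6,\pi/6]$, $m\in\mathbf Z$. These intervals are $2\pi/3>2$ apart and there is no tie, so all minimizers for a given $\theta_k$ determine the same integer $m(\theta_k)$. Cluster points of minimizers are minimizers, so $m$ is locally constant on $\mathbf R$. This contradicts $m(\theta_k+2\pi)=m(\theta_k)+2$.

At the value of $\theta_k$ just found,

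$$v(\theta_k+u)\le v(\theta_k)-c_ku\sin(\lambda_kx+\theta_k)+c_ku^2/2 .$$

So $v$ drops by at least $c_k/8$ for one of the choices $u=\pm1/2$. By the Cauchy–Schwarz inequality, the mean of $Z_k^2$ on the circle is at least $t_k^2/(64\pi)$. With (5.4), this gives

$$\sum_{k\le N}q_kt_k^2=o(A_N). \tag{5.5}$$

*Step 3: ties exclude conditioning.* Fix an integer $K\ge1$, and let $\mathcal G$ be the compact set $\{\theta:\kappa_\varphi(F_\theta)\le K\}$. Put $\epsilon_j=t_j^2/(4K)$ and

$$\mathcal G_k=\{\theta+u:\ \theta\in\mathcal G,\ \ u_j=0\text{ for }j<k,\ \ |u_j|\le\epsilon_j\text{ for }j\ge k\}.$$

These sets are compact, and $\mathcal G\subset\mathcal G_{k+1}\subset\mathcal G_k$.

The set $\mathcal G_k$ contains no $k$-tie. Indeed, for $\theta$ and $u$ as in its definition, (5.2) gives

$$\sup|W_{\theta+u}-W_\theta|\le\varphi(1/\lambda_k)/(4K).$$

Let $x_*$ be the minimizer of $F_\theta$. Every minimizer $x$ of $F_{\theta+u}$ then satisfies $\varphi(|x-x_*|)\le\frac12\varphi(1/\lambda_k)$, and hence $|x-x_*|<1/\lambda_k$.

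Now take a $k$-circle that meets $\mathcal G$ and contains a $k$-tie. Such circles have probability at least $\mathbb P(\mathcal G)-q_k$. On this circle, the trace of $\mathcal G_k$ is the closed $\epsilon_k$-neighborhood of the nonempty trace of $\mathcal G_{k+1}$, and it omits the tie. Its length therefore exceeds that of the trace of $\mathcal G_{k+1}$ by at least $2\epsilon_k$. By Fubini's theorem,

$$\mathbb P(\mathcal G_k)-\mathbb P(\mathcal G_{k+1})\ge\frac{\epsilon_k}\pi\big(\mathbb P(\mathcal G)-q_k\big).$$

Summing over $k\le N$ and using (5.5), we obtain

$$\mathbb P(\mathcal G)A_N\le4\pi K+\sum_{k\le N}q_kt_k^2=o(A_N).$$

Hence $\mathbb P(\mathcal G)=0$ for every $K$. □

We can now describe all attainable moduli.

**THEOREM 5.4** *Let $T\subset\mathbf R^n$ be a compact set containing a nondegenerate segment, and let $\varphi$ be a gauge. The following are equivalent.*

(i) $I(\varphi)<\infty$.

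(ii) *There is a random Lipschitz function $\xi$ such that, for every $f\in\mathcal L(T)$, almost surely $\kappa_\varphi(f+\xi)<\infty$.*

(iii) *There is a random Lipschitz function $\xi$ such that, for every $f\in\mathcal L(T)$, almost surely some $K\in(0,\infty)$ satisfies*

$$\varphi(|x_f-x_g|)\le K\operatorname{haus}_\infty(f,g)$$

*for all $g\in\mathcal L(T)$ and all minimizers $x_f$ of $f+\xi$ and $x_g$ of $g+\xi$.*

*If* (i) *holds, the Lipschitz constant of $\xi$ can be made as small as desired. If* (i) *fails, then for every random Lipschitz function $\xi$ there is an $f\in\mathcal L(T)$ for which the properties in* (ii) *and* (iii) *fail almost surely.*

PROOF Assume (i). Proposition 2.5 gives (ii).

For (iii), apply Theorem 4.1 as in Corollary 4.3, but with the gauge $\varphi(2\,\cdot)$, whose integral is also finite. Let $r=|x_f-x_g|$ and $\eta=\operatorname{haus}_\infty(f,g)$, which we may assume finite. If $r>2\eta$, then $r/2<r-\eta$, and (4.5) gives $\varphi(r)\le2(1+\sigma)\kappa\eta$. If $r\le2\eta$, then $\varphi(r)\le2\eta\sup_{u>0}\varphi(u)/u$. This supremum is finite, because $(\varphi(u)/2u)^{2/3}\log2\le I(\varphi)$.

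Now assume that (i) fails, and let $\xi$ be a random Lipschitz function. Identify a segment of $T$ with $[-1,1]$. This multiplies distances by a constant, which does not affect the divergence of $I(\varphi)$. By Proposition 5.3 and Fubini's theorem, there is a $\theta$ such that $\kappa_\varphi(f_\theta+\xi)=\infty$ almost surely. By (5.1), the estimate in (iii) would imply $\kappa_\varphi(f_\theta+\xi)\le K$. So that estimate also fails almost surely. □

In particular, take $\varphi(r)=\mu_{3/2}^{-1}(\min\{r,1\})$. Then $I(\varphi)=\infty$, while $\varphi(K\mu_{3/2}(\eta))=O(\eta)$ for each $K$. When $T$ contains a segment, the estimate of Corollary 4.3 is therefore false for $\alpha=3/2$, whichever random Lipschitz term is used. We do not claim that the dependence on $n$ or $K$ in (4.2) is optimal.

## 6. APPLICATION TO NONCONVEX PROGRAMMING AND PENALIZATION

The rates in [2, Section 6] require strong convexity or a growth condition. In finite dimensions, the random term can replace these assumptions.

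Let $T,\alpha,\sigma,\xi$ be as in Corollary 4.3. Let $f_0$ be $L_0$-Lipschitz on $T$, and let the feasible set $D\subset T$ be nonempty and closed. We write $d_H$ for the Hausdorff distance.

**PROPOSITION 6.1** *Almost surely, $f_0+\xi$ has a unique minimizer $\bar x$ on $D$, and the following hold.*

a) *There is $K<\infty$ such that, for every nonempty closed $D'\subset T$, each minimizer $x'$ of $f_0+\xi$ on $D'$ satisfies*

$$|x'-\bar x|\le K\mu_\alpha(d_H(D,D')).$$

b) *For $p>1$, the minimizers $x_\beta$ of $f_0+\xi+\beta\,d(\cdot,D)^p$ on $T$ satisfy*

$$|x_\beta-\bar x|=O\big(\beta^{-1/(p-1)}\log^\alpha\beta\big)\qquad(\beta\to\infty).$$

PROOF Let $f$ and $g$ equal $f_0$ on $D$ and $D'$ respectively, and $+\infty$ elsewhere. Then $\operatorname{haus}_\infty(f,g)\le\max\{1,L_0\}\,d_H(D,D')$. Corollary 4.3 gives a).

For b), put $F=f_0+\xi$, $\Lambda=L_0+\sigma$ and $d=d(x_\beta,D)$. Let $y$ be a point of $D$ nearest to $x_\beta$. Then

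$$F(x_\beta)+\beta d^p\le F(\bar x)\le F(y)\le F(x_\beta)+\Lambda d .$$

Hence $d\le(\Lambda/\beta)^{1/(p-1)}$, and $y$ is a $\Lambda d$-minimizer of $f+\xi$. Let $\varphi$ be the gauge used in Corollary 4.3, so that $\kappa=\kappa_\varphi(f+\xi)$ is almost surely finite. We obtain $|x_\beta-\bar x|\le d+\mu_\alpha(\kappa\Lambda d)$, which proves b). □

## REFERENCES

[1] Attouch, H. and R. J-B Wets: Quantitative stability of variational systems: I. The epigraphical distance, *Transactions American Mathematical Society*, 328 (1991), 695–729.

[2] Attouch, H. and R. J-B Wets: Quantitative stability of variational systems: II. A framework for nonlinear conditioning, IIASA WP-88-009, 1988; *SIAM J. Optimization*, 3 (1993), 359–381. Numbering refers to the working paper.

[3] Block, A., M. Bun, R. Desai, A. Shetty and S. Wu: Oracle-efficient differentially private learning with public data, arXiv:2402.09483, 2024.

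[4] Chazal, F., D. Cohen-Steiner and Q. Mérigot: Boundary measures for geometric inference, *Foundations of Computational Mathematics*, 10 (2010), 221–240.

[5] Deville, R., G. Godefroy and V. Zizler: A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, *J. Functional Analysis*, 111 (1993), 197–212.

[6] Domínguez Corella, A. and T. M. Lê: On the growth of nonconvex functionals at strict local minimizers, arXiv:2409.01833, 2024.

[7] Ekeland, I.: On the variational principle, *J. Mathematical Analysis and Applications*, 47 (1974), 324–353.

[8] McLeish, D. L.: A maximal inequality and dependent strong laws, *Annals of Probability*, 3 (1975), 829–839.

[9] Mulmuley, K., U. Vazirani and V. Vazirani: Matching is as easy as matrix inversion, *Combinatorica*, 7 (1987), 105–113.

[10] Ota, H.: Sharp bounds for near-maximizers of Gaussian processes, arXiv:2611.16233, 2026.

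[11] Rockafellar, R. T. and R. J-B Wets: *Variational Analysis*, Springer, Berlin, 1998.

[12] Royset, J. O.: Approximations and solution estimates in optimization, *Mathematical Programming*, 170 (2018), 479–506.

[13] Royset, J. O.: Stability and error analysis for optimization and generalized equations, *SIAM J. Optimization*, 30 (2020), 752–780.

[14] Stegall, C.: Optimization of functions on certain subsets of Banach spaces, *Mathematische Annalen*, 236 (1978), 171–176.

[15] Zygmund, A.: *Trigonometric Series*, second edition, Cambridge University Press, 1959.
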